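# Dimension Versus Precision for Support Vector Machines in the Hilbert Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

A support vector machine in the Hilbert geometry can have a large margin on data whose coordinates are extremely long. We ask whether a better feature map can always remove this need for precision, at a moderate cost in dimension, and we show that it cannot. We construct explicit classes of concepts that are separated with arbitrarily large Hilbert margin in the $d$-dimensional simplex. Yet every feature map into $\mathbb R^r$ with $B$-bit rational coordinates that makes all the concepts linearly separable has $rB\ge 2^{\Omega(d^{1/24})}$. Similar trade-offs hold between dimension and the Euclidean or Funk margin.

The same classes show that rank-one matrices can be exponentially more powerful than rectangles in unbounded-error communication. They also show that linear decision lists of polynomial length on $N$ bits can require threshold-of-majority circuits of size $2^{\Omega(N^{1/9})}$. This answers a question of Göös, Pitassi, and Watson, and one of Chattopadhyay, Mahajan, Mande, and Saurabh.

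**Keywords and phrases** Support vector machines, Hilbert geometry, feature maps, bit complexity, sign-rank, threshold circuits

## 1 Introduction

A support vector machine (SVM) works in two steps. A feature map sends the data into a geometric space, and a hyperplane there separates the labels with the largest possible margin. The feature map is the designer's choice, so the power of a geometry is measured by the classes of concepts that *some* feature map separates well in it. For Euclidean geometry, this view was developed by Ben-David, Eiron, and Simon [5].

A *class* is a matrix $F:X\times Y\to\{-1,+1\}$, whose rows are examples and whose columns are concepts. An *embedding* of $F$ in $\mathbb R^r$ consists of one feature map $\phi:X\to\mathbb R^r$ and an affine function $h_y$ for each concept, such that $h_y(\phi(x))$ is nonzero with sign $F(x,y)$. Given a notion of distance, the *margin* is the least distance from a point $\phi(x)$ to a hyperplane $\{h_y=0\}$. The *diameter* is that of $\phi(X)$.

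Acharya, Gezalyan, Vanecek, Mount, and Arya [2] introduced SVMs in the Hilbert and Funk geometries of a convex body, and gave efficient algorithms for polytopes of fixed dimension. They proposed the high-dimensional simplex and other kernels as subjects for further study. A later algorithm [1] runs in time polynomial in the dimension, the numbers of points and facets, and the bit length of the input.

Hilbert distances blow up near the boundary, so a large Hilbert margin places no bound on this bit length. One might suspect that this is an artifact of the coordinates. Perhaps every class with a large Hilbert margin in low dimension can be embedded again, in somewhat higher dimension, with short coordinates. Ordinary linear classifiers of moderate precision could then express everything that a Hilbert SVM can.

We show that this is false. For positive integers $r$ and $B$, a *realization of $F$ with rank $r$ and precision $B$* is a real matrix $P$ of rank at most $r$ such that

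$$1\le F(x,y)\,P(x,y)\le 2^B\qquad\text{for all }x,y.$$

For each power of two $k\ge128$, Section 3 defines a class $F_k$. Its examples and concepts are strings of $N=\Theta(k^9)$ bits, and it has an associated dimension $d=\Theta(k^{24})$. Our main results are the following two theorems.

► **Theorem 1.**

- (i) *For every $\gamma>0$, the class $F_k$ has an embedding in the $d$-dimensional simplex with Hilbert margin at least $\gamma$.*
- (ii) *Every realization of $F_k$ with rank $r$ and precision $B$ has $rB>2^k$. There is one with $rB=2^{O(k)}$.*

► **Theorem 2.** *Consider any embedding of $F_k$ in $\mathbb R^r$.*

- (i) *If every coordinate of every $\phi(x)$ is a quotient of integers of absolute value at most $2^B$, where $B\ge1$, then $rB=\Omega(2^{k/3})$.*
- (ii) *If it has margin $\gamma$ and diameter $R$ in some norm, then $r\log(R/\gamma)=\Omega(2^k)$.*
- (iii) *If it has margin $\gamma$ in the Funk geometry of some convex body, then $r\log(2+1/\gamma)=\Omega(2^k)$.*
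- (iv) *If it has margin $\gamma$ and diameter $R$ in the Hilbert geometry of some convex body, then $r\,(R+\log(2+1/\gamma))=\Omega(2^k)$.*

Thus the Hilbert margin can be as large as we like in dimension polynomial in $k$. In contrast, every embedding of dimension at most $2^{k/2}$ has a Funk margin, and a Euclidean margin relative to its diameter, of at most $2^{-\Omega(2^{k/2})}$. Part (i) of Theorem 2 assumes nothing about the margin or the coefficients of the hyperplanes.

Neither of the standard kinds of lower bound can prove this. The *sign-rank* of a class is the least rank of a realization of any precision. Sign-rank bounds, such as Forster's [12], do not apply, because $F_k$ has sign-rank at most $d+1$. Margin bounds that ignore dimension cannot force more than $O(N)$ bits, because every class with $2^N$ examples has Euclidean margin $2^{-O(N)}$ in dimension $2^N$. Our proof uses rank and precision together. From any realization with small $rB$, it extracts a large, nearly triangular submatrix, which a determinant estimate then rules out.

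### 1.1 Applications and Related Work

A *rectangle* is a set $X'\times Y'$ with $X'\subseteq X$ and $Y'\subseteq Y$. A *linear decision list* is a sequence of labeled linear threshold tests. It outputs the label of the first test that succeeds, or a default label if none does. A $\mathrm{THR}\circ\mathrm{MAJ}$ *circuit of size $s$* applies one arbitrary threshold gate to at most $s$ threshold gates, each having integer weights of total absolute value at most $s$.

► **Theorem 3.**

- (i) *The class $F_k$ has sign-rank at most $d+1$. If it is the sign of a real linear combination of the indicators of $r$ rectangles, then $r=\Omega(2^{k/3})$.*
- (ii) *As a function of $2N$ bits, $F_k$ has a linear decision list of length $d$. Every $\mathrm{THR}\circ\mathrm{MAJ}$ circuit for it has size $\Omega(2^{k/6})$.*

Unbounded-error communication complexity is the logarithm of sign-rank, up to an additive constant [19]. Göös, Pitassi, and Watson [15] asked whether rank-one matrices are inherently more powerful than rectangles in communication complexity. Part (i) shows that they are in the unbounded-error model, where the two costs for $F_k$ are $O(\log N)$ and $\Omega(N^{1/9})$.

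A decision list is a threshold function of its tests. Part (ii) therefore shows that polynomial-length linear decision lists lose power when their weights are polynomially bounded. This question comes from Chattopadhyay, Mahajan, Mande, and Saurabh [8], and DiCicco, Podolskii, and Reichman [11] record it as open. By [11, Corollary 3], it follows that real anchors are more powerful than Boolean anchors for subfunctions of polynomial-size nearest-neighbor rules. The usual route to lower bounds for $\mathrm{THR}\circ\mathrm{MAJ}$ is sign-rank [9, 13], which is unavailable here.

The closest geometric result is that of Goodman, Pollack, and Sturmfels [14], who showed that planar order types can require exponentially long coordinates. Kang and Müller [18] proved analogous results for dot-product representations in fixed dimension. These bounds are much larger than ours in terms of the number of points, but they do not allow the dimension to increase. Classes of small sign-rank and exponentially small Euclidean margin are also known [7, 17, 21]. Those classes have realizations whose rank and precision are both polynomial in the input length.

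We use several earlier ideas. Our class is a variant of the list of equalities of Chattopadhyay and Mande [9], with comparisons in place of equalities. Its embedding follows Hansen and Podolskii's simulation of decision lists by max-plus polynomials [16]. Lemma 8 combines Beigel's growth argument [4] with a spectral truncation in the spirit of the pattern matrix method [20]. Lemma 7 resembles the outlier removal of Blum, Frieze, Kannan, and Vempala [6], and Lemma 5 is a one-sided relative of rank bounds for perturbed identity matrices [3].

Section 2 relates margins to precision. Section 3 defines $F_k$ and embeds it in the simplex. Section 4 proves the lower bounds, and Section 5 lists open problems.

## 2 Mathematical Preliminaries

We write $[n]=\{1,\dots,n\}$. Unmarked logarithms have base two.

### 2.1 The Funk and Hilbert Distances

Let $\Omega$ be a convex body, and let $z,z'$ be distinct interior points. Suppose the ray from $z$ through $z'$ leaves $\Omega$ at $e$. The *Funk distance* is $d^F(z,z')=\ln(\|z-e\|/\|z'-e\|)$, and the *Hilbert distance* is $d^H(z,z')=\frac12(d^F(z,z')+d^F(z',z))$. As in [2], Funk margins are measured from the point to the hyperplane.

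We need three standard facts (see [1, 2]). The Funk ball of radius $\gamma$ about $z$ is $z+(1-e^{-\gamma})(\Omega-z)$. If a chord is identified affinely with $(-1,1)$, then $u\mapsto\tanh u$ parametrizes it by Hilbert arc length. Finally, in the probability simplex,

$$d^H(z,z')=\frac12\ln\frac{\max_i z'_i/z_i}{\min_i z'_i/z_i}.\tag{1}$$

### 2.2 On Margins and Precision

The next lemma reduces Theorem 2 to Theorem 1(ii).

► **Lemma 4.** *Let $F$ be a class in which every concept takes both signs, and consider an embedding of $F$ in $\mathbb R^r$. In the four settings of Theorem 2, $F$ has a realization with rank $r+1$ and precision, respectively,*

- (i) $O(r^2B)$,
- (ii) $\lceil\log(R/\gamma)\rceil$,
- (iii) $\lceil2\log(1+1/\gamma)\rceil$,
- (iv) $\lceil3R+\log(1+1/\gamma)\rceil$.

**Proof.** (i) Multiply $(1,\phi(x))$ by the product of its positive denominators. This gives an integer vector $u(x)$ with entries at most $2^{rB}$ in absolute value. For each $y$, the system $F(x,y)\langle u(x),\omega\rangle\ge1$, $x\in X$, is feasible. Cramer's rule, applied to a minimal face, gives a solution $\omega(y)$ with entries at most $(r+1)!\,2^{r^2B}$ in absolute value. Take $P(x,y)=\langle u(x),\omega(y)\rangle$.

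In the other cases, take $P(x,y)=h_y(\phi(x))$ and scale each column so that its least absolute value is 1. It suffices to bound $|h(z')|/|h(z)|$ for $h=h_y$ and $z,z'\in\phi(X)$.

(ii) Scale $h$ so that $|h|$ is the distance to the hyperplane. Then $|h(z)|\ge\gamma$. Also $|h(z')|\le R$, since some point of $\phi(X)$ lies on the side opposite to $z'$.

(iii) Let $\lambda=1-e^{-\gamma}\ge\gamma/(1+\gamma)$, and write $h(\Omega)=[-H_-,H_+]$. The function $h$ does not change sign on the Funk ball of radius $\gamma$ about a point of $\phi(X)$. Hence $h\ge\lambda H_-$ at the positive points and $h\le-\lambda H_+$ at the negative points. Both kinds occur, so $\min(H_-,H_+)\ge\lambda H$, where $H=\max(H_-,H_+)$. Thus $\lambda^2H\le|h|\le H$ on $\phi(X)$.

(iv) Identify the chord through $z$ and $z'$ with $(-1,1)$. Write $z=\tanh u_0$ and $\kappa=\tanh'(u_0)$. Since $|(\ln\tanh')'|\le2$, for $u\ge0$ we have

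$$\frac{\kappa}{2}(1-e^{-2u})\le|\tanh(u_0\pm u)-\tanh u_0|\le\frac{\kappa}{2}(e^{2u}-1).$$

The function $h$ does not change sign within distance $\gamma$ of $z$. Its slope on the chord is therefore at most $2|h(z)|/(\kappa(1-e^{-2\gamma}))$ in absolute value. Hence

$$\frac{|h(z')|}{|h(z)|}\le1+\frac{e^{2R}-1}{1-e^{-2\gamma}}\le e^{2R}(1+1/\gamma).\qquad◀$$

### 2.3 Polynomials and Nearly Triangular Matrices

We use Markov's inequality for polynomials [10]: if $g$ has degree at most $D$ and $|g|\le H$ on an interval of length $l$, then $|g'|\le2D^2H/l$ on that interval. We also need the following estimate.

► **Lemma 5.** *Let $A$ be an $m\times m$ matrix of rank at most $r$ with entries at most $2^B$ in absolute value. Suppose that $|A_{ii}|\ge1/2$ for all $i$, and $|A_{ii'}|\le1/(8m)$ for all $i<i'$. Then $2m\le r(B+\log m+3)$.*

**Proof.** We may assume $r<m$. Obtain $T$ from $A$ by setting the entries above the diagonal to zero. Then $A-T$ has operator norm at most $1/8$, so all but $r$ singular values of $T$ are at most $1/8$. The others are at most $m2^B$. Therefore

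$$2^{-m}\le|\det T|\le(m2^B)^r\,8^{-(m-r)},$$

and taking logarithms gives the claim. ◀

## 3 A Class with Large Hilbert Margin

Fix a power of two $k\ge128$, and set

$$t=32k^2,\qquad b=256t^3,\qquad n=tb,\qquad w=4n,\qquad \ell=w^2,\qquad L=2^{6k},\qquad d=n\ell.$$

Note that $n\le2^{k-4}$. There are $n$ *blocks*, divided into $t$ *levels* of $b$ blocks each. Let $s(j)\in[t]$ be the level of block $j$. A *slot* is an element of $\Sigma=[w]\times[w]$, and its first coordinate is its *bin*.

Let $X=Y=(\Sigma\times[L])^n$. An example $x$ has a slot $p_j$ and a value $a_j$ in each block $j$. A concept $y$ has a slot $q_j$ and a value $c_j$. Block $j$ *fires* if $p_j=q_j$ and $a_j\ge c_j$. Define

$$F_k(x,y)=(-1)^s,$$

where $s$ is the highest level containing a block that fires, and $s=0$ if no block fires. Every concept takes both signs. Written in binary, an example or concept has $N=n\log(\ell L)=\Theta(k^9)$ bits.

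► **Lemma 6.** *For every $\gamma>0$, the class $F_k$ has an embedding in the $d$-dimensional simplex with Hilbert margin at least $\gamma$. It also has a realization with $rB=2^{O(k)}$.*

**Proof.** Let $K=(n+1)e^{2\gamma}$ and $\Lambda=2L$. Use one coordinate $0$, and one coordinate $(j,\sigma)$ for each block $j$ and slot $\sigma$. Set $u_0(x)=\omega_0(y)=1$, and

$$u_{j,\sigma}(x)=\begin{cases}K^{\Lambda^{s(j)}(2a_j+1)}&\text{if }\sigma=p_j,\\1&\text{otherwise,}\end{cases}\qquad
\omega_{j,\sigma}(y)=\begin{cases}(-1)^{s(j)}K^{-2\Lambda^{s(j)}c_j}&\text{if }\sigma=q_j,\\0&\text{otherwise.}\end{cases}$$

Let $\phi(x)$ be $u(x)$ scaled to have coordinate sum 1, and let $h_y(z)=\langle\omega(y),z\rangle$.

The sum $\langle\omega(y),u(x)\rangle$ consists of the term $K^0$ and one term $(-1)^{s(j)}K^{e_j}$ for each block, with $e_j$ an integer. If block $j$ does not fire, then $e_j<0$. If it fires, then $\Lambda^{s(j)}\le e_j<\Lambda^{s(j)+1}$. So the largest term has sign $F_k(x,y)$, and it exceeds each term of the opposite sign by a factor of at least $K$.

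The terms of the correct sign thus outweigh the others by a factor of at least $e^{2\gamma}$. By Eq. (1), $h_y$ keeps its sign at every point within distance less than $\gamma$ of $\phi(x)$.

For the second claim, take

$$P=1+\sum_j(-(n+2))^{s(j)}\,\mathbf 1[\text{block }j\text{ fires}].$$

This matrix has rank at most $n\ell L+1$, and $1\le F_kP\le(n+2)^{t+1}$. ◀

This proves Theorem 1(i) and the last sentence of Theorem 1(ii).

## 4 Proving the Lower Bound

Call a pair $(x,y)$ *admissible* if $a_j\le c_j$ in every block with $p_j=q_j$. Call it *quiet* if $a_j<c_j$ in every such block. Quiet pairs are admissible, and no block fires on them. We will have no useful bound on the entries of a realization at inadmissible pairs.

The proof has three steps. We first normalize a realization so that its admissible entries are at most 1 in absolute value, and a large matching of them exceed $1/2$. We then show that its quiet entries are tiny on average. Finally, we order many pairs of the matching so that all entries above the diagonal are quiet and tiny. This will contradict Lemma 5.

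Throughout, set

$$\varepsilon=2^{-k-3},\qquad m=2^{2k},\qquad M=2^{4k}.$$

A *matching* is a set of pairs with distinct rows and distinct columns.

### 4.1 Normalizing a Realization

► **Lemma 7.** *Suppose $F_k$ has a realization with rank $r$ and precision $B\le2^k$. Then there is a matrix $Q$ of rank at most $r$ such that*

- (i) *$F_kQ\ge0$ and $|Q|\le2^B$ at all pairs,*
- (ii) *$|Q|\le1$ at all admissible pairs, and*
- (iii) *there is a matching of $\varepsilon|X|$ admissible pairs at which $|Q|>1/2$.*

**Proof.** Let $P$ be the realization. We delete rows and columns in rounds $i=B,B-1,\dots,0$. At the start of round $i$, every surviving admissible pair will have $|P|\le2^i$.

Consider the surviving admissible pairs with $|P|>2^{i-1}$. If they contain a matching of size $\varepsilon|X|$, stop, and let $Q$ be $2^{-i}P$ with the deleted rows and columns set to zero. This matrix satisfies (i)–(iii). Otherwise, delete the rows and columns of a maximal matching among these pairs. This removes all of them and establishes the invariant for the next round.

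Suppose we never stop. We then delete at most a fraction $(B+1)\varepsilon\le1/4$ of the rows and of the columns, so at least $9/16$ of all pairs survive. None of them is admissible, because $|P|\ge1$ everywhere. But an inadmissible pair has $p_j=q_j$ for some $j$, and the fraction of such pairs is at most $n/\ell<1/2$. This is a contradiction. ◀

### 4.2 The Quiet Entries

► **Lemma 8.** *Let $Q$ have rank at most $2^k$. Suppose that $F_kQ\ge0$ at all pairs and $|Q|\le1$ at admissible pairs. Then, for a uniformly random pair $(x,y)$,*

$$\mathbb E\big[\,|Q(x,y)|\cdot\mathbf 1[(x,y)\text{ is quiet}]\,\big]\le2^{1-t}.$$

**Proof.** We first pass to a submatrix all of whose pairs are admissible. Let $J$ be the set of blocks with $p_j=q_j$. The event $|J|\ge b/2$ has probability at most $(n/\ell)^{b/2}\le2^{-t}$, so it contributes at most $2^{-t}$.

Now condition on a set $J$ with $|J|<b/2$, and on the contents of $x$ and $y$ in its blocks. We may assume $a_j<c_j$ for all $j\in J$, since otherwise the pair is not quiet. It suffices to show that the conditional mean of $|Q|$ is at most $2^{-t}$.

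Let $I=[n]\setminus J$. In each block of $I$, the two slots are uniform subject to being different, and the two values are independent and uniform. We may therefore generate the values by drawing a uniform table $v:I\times\Sigma\to[L]$ and setting

$$a_j=v(j,p_j),\qquad c_j=v(j,q_j)\qquad(j\in I).$$

Fix $v$. As $p$ and $q$ range over all of $\Sigma^I$, this rule defines a submatrix $Q'(p,q)$ of $Q$. Every pair of this submatrix is admissible, so $|Q'|\le1$. A block $j\in I$ fires exactly when $p_j=q_j$, and no block of $J$ fires.

For $\rho\in[0,1/2]^t$, choose the pairs $(p_j,q_j)$, $j\in I$, independently as follows. With probability $\rho_{s(j)}$, take a uniform pair of equal slots, and otherwise take a uniform pair of different slots. Let $G(\rho)$ be the resulting mean of $Q'$. Since $Q'\ge0$ when no block fires, it suffices to show that $G(0)\le2^{-t}$. Put $\zeta=2^{-t-4}$.

*Approximation by a polynomial.* Use inner products with respect to uniform probability measures. The singular value decomposition gives

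$$Q'(p,q)=\sum_i\mu_if_i(p)g_i(q),$$

where $f_i$ and $g_i$ are unit vectors. At most $2^k$ of the $\mu_i$ are nonzero, and $\sum_i\mu_i^2\le1$. Hence $\sum_i\mu_i\le2^{k/2}$.

In one block with parameter $\tau$, the mean of $f(p_j)g(q_j)$ is $\langle f,T_\tau g\rangle$. Here $T_\tau$ fixes the constant functions and multiplies functions of mean zero by

$$\xi(\tau)=\tau-\frac{1-\tau}{\ell-1}.$$

For $S\subseteq I$, let $\Pi_S$ be the tensor product of the projections onto functions of mean zero in the blocks of $S$ and onto constants in the other blocks. These projections are mutually orthogonal and sum to the identity. Therefore

$$G(\rho)=\sum_{S\subseteq I}\theta_S\prod_{j\in S}\xi(\rho_{s(j)}),\qquad\theta_S=\sum_i\mu_i\langle\Pi_Sf_i,\Pi_Sg_i\rangle,$$

and Cauchy–Schwarz gives $\sum_S|\theta_S|\le2^{k/2}$. We have $|\xi|\le1/2$ on $[0,1/2]$. Keeping only the terms with $|S|\le2t$ thus gives a polynomial $\widetilde G$ of degree at most $2t$ with

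$$|G-\widetilde G|\le2^{k/2-2t}\le\zeta\qquad\text{on }[0,1/2]^t.\tag{2}$$

*Signs.* Let $\rho_*=2t/b=1/(128t^2)$. Suppose that $\rho_s\ge\rho_*$ and $\rho_{s+1}=\dots=\rho_t=0$. Level $s$ has more than $b/2$ blocks in $I$. So it is the highest level with a firing block, except with probability at most $e^{-\rho_*b/2}=e^{-t}\le\zeta$. Since $F_kQ\ge0$ and $|Q'|\le1$,

$$(-1)^sG(\rho)\ge-\zeta.\tag{3}$$

*Growth.* Suppose that $V_0=G(0)>2^{-t}$. We choose $\rho_1,\dots,\rho_t$ in turn so that

$$V_s=(-1)^sG(\rho_1,\dots,\rho_s,0,\dots,0)\ge2V_{s-1}.$$

This gives $V_t>1$, contradicting $|G|\le1$.

Assume $\rho_1,\dots,\rho_{s-1}$ have been chosen. Let $V=V_{s-1}>16\zeta$, and let

$$g(\tau)=(-1)^s\widetilde G(\rho_1,\dots,\rho_{s-1},\tau,0,\dots,0).$$

By Eqs. (2) and (3), $g(0)\le-15V/16$, and $g\ge-V/8$ on $[\rho_*,1/2]$. Let $H$ be the maximum of $|g|$ on $[0,1/2]$. Markov's inequality gives $|g'|\le16t^2H$, so $g$ varies by at most $H/8$ on $[0,\rho_*]$. As $g(\rho_*)-g(0)\ge13V/16$, we obtain $H\ge13V/2$.

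The same bound on the variation shows that $|g|\ge7H/8>5V$ at some point $\rho_s\in[\rho_*,1/2]$. The value there is positive, because $g\ge-V/8$ on this interval. Hence $V_s\ge5V-\zeta\ge2V$. ◀

### 4.3 Finding a Nearly Triangular Submatrix

We need many pairs of the matching whose cross entries above the diagonal are quiet. Independent samples will not do, since some would share a slot with their values in the wrong order. Instead, we draw the rows from a common short list of slots, and let the values increase with the index of the row. Any two rows then remain close enough to independent for Lemma 8 to apply.

► **Lemma 9.** *Let $Q$ satisfy the conclusions of Lemma 7 with $r\le2^k$. Then there are rows $x_1,\dots,x_m$ and columns $y_1,\dots,y_m$ such that $|Q(x_i,y_i)|>1/2$ for all $i$, and $|Q(x_i,y_{i'})|\le1/(8m)$ for all $i<i'$.*

**Proof.** Let $U$ be the set of rows of the matching all of whose values exceed $M$. For $x\in U$, let $y(x)$ be its matched column. The map $x\mapsto y(x)$ is injective, and

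$$|U|/|X|\ge\varepsilon-nM/L\ge\varepsilon/2.$$

*Sampling.* For each block $j$ and bin $\beta\in[w]$, independently choose a uniform slot $\sigma(j,\beta)$ in that bin and a uniform value $\alpha(j,\beta)\in[L]$. Call the slots $\sigma(j,\beta)$ the *listed* slots of block $j$.

For each $i\in[M]$ and each block $j$, independently choose a uniform bin $\beta_{ij}$. Let $x_i$ be the row whose block $j$ has slot $\sigma(j,\beta_{ij})$ and value $\alpha(j,\beta_{ij})+i$, reduced modulo $L$ into $[L]$. Each $x_i$ is uniform in $X$.

Call $i$ *usable* if $x_i\in U$ and, in every block, the slot of $y(x_i)$ either equals the slot of $x_i$ or is not listed. Condition on $x_i\in U$ being a given row, and consider a block where the two slots differ. If they have the same bin, then the slot of $y(x_i)$ is not listed. If they have different bins, it is listed with probability $1/w$. Hence $i$ is usable with probability at least

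$$(\varepsilon/2)(1-n/w)\ge\varepsilon/4.$$

The expected number of usable indices is at least $2^{3k-5}\ge m+1$.

*Cross pairs are quiet.* Let $i<i'$ be usable, and suppose $x_i$ and $y(x_{i'})$ have the same slot in block $j$. Every slot of $x_i$ is listed, so this slot is also the slot of $x_{i'}$. Thus $\beta_{ij}=\beta_{i'j}$.

Let $a$, $a'$, and $c'$ be the values of $x_i$, $x_{i'}$, and $y(x_{i'})$ in this block. Then $a'\equiv a+(i'-i)\pmod L$. Since $a'>M$, we have $a=a'-(i'-i)<a'$. Also $a'\le c'$, because $(x_{i'},y(x_{i'}))$ is admissible. Hence $a<c'$, and the pair $(x_i,y(x_{i'}))$ is quiet.

*Cross entries are small.* Call $i<i'$ *bad* if both are usable and $|Q(x_i,y(x_{i'}))|>1/(8m)$. For rows $x$ and $x'$, let $C(x,x')$ be the number of blocks in which their slots have the same bin. Then

$$\Pr[C(x_i,x_{i'})\ge4k]\le(n/w)^{4k}=2^{-8k}.$$

The event $(x_i,x_{i'})=(x,x')$ prescribes $2n$ bins and $2n-C(x,x')$ of the independent pairs $(\sigma(j,\beta),\alpha(j,\beta))$. Since $|X|=(w^2L)^n$,

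$$\Pr[(x_i,x_{i'})=(x,x')]\le\frac{(wL)^{C(x,x')}}{|X|^2}.$$

When $C(x,x')<4k$, the numerator is at most $2^{28k^2}$.

By Lemma 8, the fraction of all pairs that are quiet and have $|Q|>1/(8m)$ is at most $8m\cdot2^{1-t}=2^{2k+4-32k^2}$. The map $x'\mapsto y(x')$ is injective and $|X|=|Y|$, so

$$\Pr[i<i'\text{ is bad}]\le2^{-8k}+2^{28k^2}\cdot2^{2k+4-32k^2}\le2^{1-8k}.$$

There are fewer than $M^2/2=2^{8k-1}$ pairs of indices, so the expected number of bad pairs is at most 1.

In some outcome, therefore, the usable indices outnumber the bad pairs by at least $m$. Discard one index from each bad pair, and keep $m$ of the remaining usable indices in their original order. Their rows and matched columns have the required properties. ◀

**Proof of Theorem 1(ii).** Suppose a realization has $rB\le2^k$. Lemmas 7 and 9 give an $m\times m$ matrix satisfying the hypotheses of Lemma 5. Hence

$$2^{2k+1}=2m\le r(B+2k+3)\le2^k(2k+4),$$

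which is false. ◀

Theorem 2 now follows from Lemma 4. For part (i), we obtain $r^3B=\Omega(2^k)$, and hence $rB=\Omega(2^{k/3})$.

### 4.4 Rectangles and Threshold Circuits

**Proof of Theorem 3.** (i) The embedding of Lemma 6 has $d+1$ homogeneous coordinates, which bounds the sign-rank. Suppose $F_k$ is the sign of a linear combination of the indicators of $X_i\times Y_i$, $i\in[r]$. Then $\phi(x)=(\mathbf 1[x\in X_i])_{i\in[r]}$ is the feature map of an embedding with coordinates in $\{0,1\}$. Theorem 2(i) gives $r=\Omega(2^{k/3})$.

(ii) For a block $j$ and a slot $\sigma$, let $\Delta_{j,\sigma}$ count the bits of $p_j$ and of $q_j$ that differ from the corresponding bit of $\sigma$. This is an affine function of the input bits. The threshold test

$$a_j-c_j-L\,\Delta_{j,\sigma}\ge0$$

succeeds exactly when $p_j=q_j=\sigma$ and $a_j\ge c_j$. List these $n\ell=d$ tests by decreasing level, with labels $(-1)^{s(j)}$ and default label $+1$. The list computes $F_k$.

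Now take a $\mathrm{THR}\circ\mathrm{MAJ}$ circuit of size $s$ for $F_k$. In each bottom gate, the contribution of $x$ to the weighted sum takes at most $2s+1$ values. Use the indicators of these values, over all the gates, as features of $x$.

For fixed $y$, each bottom gate is a linear function of these features, so each concept is a threshold function of them. Since $X$ is finite, a small shift of the threshold makes the separation strict. Theorem 2(i) gives $s(2s+1)=\Omega(2^{k/3})$, and hence $s=\Omega(2^{k/6})$. ◀

## 5 Conclusions

We have exhibited classes with arbitrarily large Hilbert margin in a $d$-dimensional simplex for which every embedding needs dimension or bit length $2^{d^{\Omega(1)}}$. For these classes, the long coordinates that arise near the boundary cannot be removed by changing the feature map or the convex body, unless the dimension grows enormously.

Two questions remain. First, Theorem 1(ii) is tight for $F_k$ up to the constant in the exponent, but $k$ is only a small power of $N$ and $d$. Is there a class with $2^N$ examples and concepts, and with sign-rank polynomial in $N$, that forces $rB=2^{\Omega(N)}$?

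Second, our dimension $d$ grows polylogarithmically with the number of examples. It would be interesting to know whether some planar configuration of points and lines has no realization of polylogarithmic rank and precision.
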